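# A Short Proof of Closed Loop Persistent Excitation in Robust Adaptive MPC with Sufficiently Long Windows

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the robust adaptive model predictive controller of Lu and Cannon, we give an elementary proof that the expected closed loop excitation coefficient is bounded away from zero. The system is reachable and uniquely parameterized, with bounded i.i.d. zero-mean disturbances and nondegenerate injected noise. The original theorem places no condition on the excitation window, and we show that it is false without one. We prove it whenever the window length is at least the number of states plus the number of inputs, which is the best possible condition on these dimensions. If the injected noise has a density, we also prove it for every window longer than the state dimension, unless no data of that length can be exciting. The proof follows a single noise scenario through the controller's sampled check.

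## 1 Introduction

Adaptive Model Predictive Control (MPC) learns its model from data that the controller itself generates. Good regulation tends to make these data uninformative, so convergence results require a persistent excitation (PE) condition. Such a condition is hard to establish in closed loop, because excitation planned at one time step can be cancelled at the next.

Several remedies have been studied. For example, Marafioti et al. (2014) constrain the current input directly, at the price of nonconvexity. Hernandez Vicente & Trodden (2019) reserve part of the input for excitation. Lu et al. (2021) convexify a PE condition on predicted trajectories, but obtain no closed loop guarantee. Li et al. (2023) treat general nonlinear policies, but add random noise to every applied input.

Lu & Cannon (2023a) inject noise only at the end of the prediction horizon. They check each new plan by sampling, and return to the previous plan if the check fails. Their main result (Theorem 9) is a uniform positive lower bound on the expected closed loop PE coefficient. Its proof compares expectations of worst case coefficients over successive tubes, and bounds the first of these using Gramians and a robust reachability assumption. It also needs a uniform probability that the sampled check certifies a nonconvex condition. Lu & Cannon (2023b) argue similarly for a related algorithm.

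However, step (E1) of the original proof exchanges an expectation with a minimum, and the statement needs a correction. Let $n_x$ and $n_u$ be the numbers of states and inputs, and let $N_u$ be the window length. The theorem imposes no condition on $N_u$, and it can fail even under the condition $N_u>n_x$ implicit in its proof.

In this work we replace the worst case over a tube by one trajectory inside it. There are three contributions:

- We give a short proof of the theorem for $N_u\ge n_x+n_u$. For single-input systems this is exactly $N_u>n_x$. The proof uses no worst case coefficients, Gramian estimates, robust reachability or properties of the optimization, and the bound holds conditionally on the past.
- For injected noise with a density, we settle the whole range $N_u>n_x$: the theorem holds unless the PE coefficient vanishes for all possible data.
- We give an example with $n_x<N_u<n_x+n_u$ that satisfies all the original assumptions, and in which the controller never excites the system.

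We make no general claim for $N_u\le n_x$, or for $n_x<N_u<n_x+n_u$ with noise supported on a null set.

Some ingredients are borrowed. Tracking one window through successive time steps is due to Lu & Cannon (2023a). Combining Lipschitz continuity with favourably placed samples appears in Lu & Cannon (2023b, Lemma 7). Lemma 1 adapts the rank argument of van Waarde (2022, Theorem 1), itself inspired by Hautus (1977), to disturbances and restricted inputs. Following a chosen noise path with positive probability is a standard device for Markov chains (Meyn & Tweedie 1993, Ch. 7).

Section 2 describes the system and constructs an exciting scenario for the terminal control law. Section 3 recalls the algorithm and proves the closed loop result. Section 4 gives the counterexample.

*Notation:* $\mathbb N_{[a,b]}$ is the set of integers from $a$ to $b$. The identity matrix is $\mathcal I$, and $\|\cdot\|$ is the Euclidean or induced norm. Minkowski addition is written $\oplus$ and the semidefinite order $\succeq$. Polytopes are compact and convex. Numbered items in the papers of Lu and Cannon refer to the arXiv versions.

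## 2 Excitation under the terminal control law

This section states the assumptions and shows that linear feedback with injected noise has an exciting trajectory from every initial state.

### 2.1 Problem formulation

Consider the system
$$x_{t+1}=A(\theta^*)x_t+B(\theta^*)u_t+Fw_t, \tag{1}$$
where $\theta^*\in\mathbb R^p$ is unknown. The state and input are constrained to polytopes $\mathcal X\subset\mathbb R^{n_x}$ and $\mathcal U\subset\mathbb R^{n_u}$.

**Assumption 1 (Disturbance).** The $w_t$ are i.i.d. with zero mean and lie in a convex polyhedron $\mathcal W$, with $F\mathcal W$ bounded.

**Assumption 2 (Model).**
(a). $(A(\theta),B(\theta))=(A_0,B_0)+\sum_{i=1}^p(A_i,B_i)[\theta]_i$, and this map is injective on $\mathbb R^p$.
(b). $\theta^*$ lies in a known polytope $\Theta_0$.
(c). $(A(\theta^*),B(\theta^*))$ is reachable.

**Assumption 3 (Injected noise).** The controller draws independent copies of a random vector $s$ with values in a polytope $\mathcal S\subset\mathbb R^{n_u}$, where $\mathbb E(s)=0$ and $\mathbb E(ss^\top)\succ0$.

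These are the parts of Assumptions 1, 2 and 6 of Lu & Cannon (2023a) that we need. Boundedness of $F\mathcal W$ is forced by their terminal condition, which is (6) below. Their Assumption 7, on robust reachability, is not used.

Fix a feedback gain $K$ and write $u_t=Kx_t+v_t$, $d_t=Fw_t$ and $A_K(\theta)=A(\theta)+B(\theta)K$. Then
$$x_{t+1}=A_*x_t+B_*v_t+d_t,$$
where the pair $(A_*,B_*)=(A_K(\theta^*),B(\theta^*))$ is reachable. The supports of $d_t$ and $s$ are compact sets, denoted $\mathcal D\subseteq F\mathcal W$ and $\mathcal S_0\subseteq\mathcal S$.

### 2.2 The PE coefficient

The regressor is $\Phi(x,u)=[A_1x+B_1u\ \cdots\ A_px+B_pu]$. With $\Phi_k=\Phi(x_k,u_k)$, the closed loop PE coefficient is
$$\epsilon_t=\lambda_{\min}\Big(\sum_{k=t-N_u+1}^{t}\Phi_k^\top\Phi_k\Big). \tag{2}$$
For any list $\mathbf z$ of $N_u$ pairs $z_j=(y_j,q_j)\in\mathbb R^{n_x}\times\mathbb R^{n_u}$, define
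$$g(\mathbf z)=\min_{\|\theta\|=1}\Big(\sum_j\|\Phi(y_j,Ky_j+q_j)\theta\|^2\Big)^{1/2}.$$
Thus $\sqrt{\epsilon_t}$ is the value of $g$ on the last $N_u$ pairs $(x_k,v_k)$.

Since $\Phi$ is linear, the triangle inequality gives a constant $L>0$ such that
$$|g(\mathbf z)-g(\mathbf z')|\le L\max_j\max\{\|y_j-y_j'\|,\|q_j-q_j'\|\}. \tag{3}$$
Also, $g(\mathbf z)=0$ exactly when some $\theta\ne0$ makes $\sum_{i=1}^p[\theta]_i[A_i+B_iK\ \ B_i]$ vanish on the span of $\mathbf z$. Positivity of $g$ therefore depends only on this span. By Assumption 2(a), $g(\mathbf z)>0$ if the span is $\mathbb R^{n_x+n_u}$.

### 2.3 An exciting scenario

A *scenario* is a finite sequence of points $(\bar d_j,\bar s_j)\in\mathcal D\times\mathcal S_0$.

**Lemma 1.** *Let Assumptions 1–3 hold and let*
$$N_u\ge n_x+n_u. \tag{W1}$$
*Then there is $\gamma>0$ such that, for every $y_0\in\mathcal X$, some scenario gives*
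$$g\big(\{(y_j,\bar s_j)\}_{j=0}^{N_u-1}\big)\ge\gamma,\qquad y_{j+1}=A_*y_j+B_*\bar s_j+\bar d_j. \tag{4}$$

**Proof.** We choose the vectors $z_j=(y_j,\bar s_j)$ in turn, so that each enlarges the span until it is $\mathbb R^{n_x+n_u}$. Start with $\bar s_0\ne0$.

Suppose $z_0,\dots,z_{k-1}$ span $V$, and let $a=[A_*\ B_*]z_{k-1}$. The choices for $z_k$ are $(a+d,s)$ with $d\in\mathcal D$ and $s\in\mathcal S_0$. Suppose they all lie in $V$. Averaging over $d$, over $s$, or over both shows that $V$ contains $(a,s)$, $(a+d,0)$ and $(a,0)$, and hence $(0,s)$ and $(d,0)$. Since $\mathcal S_0$ spans $\mathbb R^{n_u}$, we have $V=Y\times\mathbb R^{n_u}$ for a subspace $Y$ containing $a$, $\mathcal D$ and $y_0,\dots,y_{k-1}$.

The matrix $[A_*\ B_*]$ maps $z_{k-1}$ to $a$ and each earlier $z_j$ to $y_{j+1}-\bar d_j$, so it maps $V$ into $Y$. Thus $Y$ is $A_*$-invariant and contains the range of $B_*$. By reachability $Y=\mathbb R^{n_x}$, so $V$ is already the whole space.

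Under (W1), some scenario therefore gives $g>0$. The maximum of $g$ over the compact set of scenarios is continuous in $y_0$, and we take $\gamma$ to be its minimum over $\mathcal X$. ∎

The next lemma is needed only for shorter windows.

**Lemma 2.** *Lemma 1 remains true if (W1) is replaced by*
$$N_u>n_x,\qquad \mathcal S_0\text{ has positive Lebesgue measure},\qquad g\not\equiv0. \tag{W2}$$

**Proof.** Let $P(\mathbf z)$ be the determinant of $\sum_j\Phi(y_j,Ky_j+q_j)^\top\Phi(y_j,Ky_j+q_j)$. This polynomial is nonzero exactly where $g>0$. Put $r=N_u-n_x$. For $H\in\mathbb R^{n_u\times n_x}$ and $G\in\mathbb R^{n_u\times r}$, let $\mathbf z(H,G)$ be the list of columns of
$$\begin{bmatrix}\mathcal I&0\\H&G\end{bmatrix}. \tag{5}$$
Since $g\not\equiv0$, continuity gives a list with $g>0$ whose state components span $\mathbb R^{n_x}$. Column operations bring it to the form (5). Hence $P(\mathbf z(H,G))$ is a nonzero polynomial in $(H,G)$.

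Heymann's lemma states that, for any reachable pair $(A,B)$, there are a matrix $H$ and a vector $b$ such that $(A+BH,Bb)$ is reachable (see Hautus 1977). So some maximal minor of the reachability matrix of $(A_*+B_*H,B_*G)$ is also a nonzero polynomial in $(H,G)$. Fix $(H,G)$ at which neither polynomial vanishes.

Apply the spanning argument of Lemma 1 to this pair, with the uniform law on the signed coordinate vectors of $\mathbb R^r$ as input noise. It gives disturbances $\bar d_j\in\mathcal D$ and inputs $\eta_j$ such that the $N_u$ pairs $(y_j,\eta_j)$ span $\mathbb R^{n_x+r}$. With $q_j=Hy_j+G\eta_j$, we have $y_{j+1}=A_*y_j+B_*q_j+\bar d_j$, and the pairs $(y_j,q_j)$ have the same span as $\mathbf z(H,G)$.

For this $y_0$ and these $\bar d_j$, the value of $P$ along the trajectory is thus a nonzero polynomial in $(q_0,\dots,q_{N_u-1})$. It cannot vanish throughout $\mathcal S_0^{N_u}$, which has positive measure. Some scenario therefore gives $g>0$, and $\gamma$ is obtained as before. ∎

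## 3 Robust adaptive MPC with a sampled check

### 3.1 Tube formulation

The controller maintains parameter sets with $\theta^*\in\Theta_t\subseteq\Theta_{t-1}$. It uses a horizon $N\ge1$ and a terminal polytope $\mathcal X_T\subseteq\mathcal X$ satisfying
$$K\mathcal X_T\oplus\mathcal S\subseteq\mathcal U,\qquad A_K(\theta)\mathcal X_T\oplus B(\theta)\mathcal S\oplus F\mathcal W\subseteq\mathcal X_T\quad\forall\theta\in\Theta_0. \tag{6}$$

A *plan* at time $t$ consists of inputs $v_{0|t},\dots,v_{N-1|t}$ and polytopes $\mathcal X_{k|t}\subseteq\mathcal X$, with $\mathcal X_{0|t}=\{x_t\}$ and $\mathcal X_{k|t}=\mathcal X_T$ for $k\ge N$. For all $k\in\mathbb N_{[0,N-1]}$ and $\theta\in\Theta_t$, it must satisfy
$$K\mathcal X_{k|t}\oplus\{v_{k|t}\}\subseteq\mathcal U,\qquad A_K(\theta)\mathcal X_{k|t}\oplus\{B(\theta)v_{k|t}\}\oplus F\mathcal W\subseteq\mathcal X_{k+1|t}. \tag{7}$$
Negative indices refer to recorded data: $\mathcal X_{k|t}=\{x_{t+k}\}$ and $v_{k|t}=v_{t+k}$ for $k<0$.

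The plan adopted at time $t$ is denoted $\pi_t^o$, and its components also carry the superscript $o$. Given noise draws $s_{k|t}$, the *shifted plan* $\hat\pi_t$ is defined by
$$\hat v_{k|t}=v^o_{k+1|t-1}\ \ (k\le N-2),\qquad \hat v_{N-1|t}=s_{N-1|t},\qquad \hat{\mathcal X}_{k|t}=\mathcal X^o_{k+1|t-1}\ \ (k\ge1).$$
It is a plan by (6) and (7), since $x_t\in\mathcal X^o_{1|t-1}$ and $\Theta_t\subseteq\Theta_{t-1}$.

### 3.2 PE check

A candidate plan is compared with the previous plan on each window $\mathbb N_{[\kappa,\kappa+N_u-1]}$ with
$$\max\{-t,1-N_u\}\le\kappa\le N-1. \tag{8}$$
For each index $k$ in these windows, the controller draws $N_s\ge1$ samples from the candidate's set $\mathcal X_{k|t}$ and $N_s$ samples from $\mathcal X^o_{k+1|t-1}$. Sampling is uniform with respect to volume in the affine hull of the set.

Let $\beta^s_{\kappa|t}$ be the minimum of $g(\{(y_k,q_k)\}_{k=\kappa}^{\kappa+N_u-1})^2$ over all choices of $y_k$ among the samples of $\mathcal X_{k|t}$. Here $q_k=v_{k|t}$ for $k<N$ and $q_k=s_{k|t}$ for $k\ge N$. Define $\hat\beta^s_{\kappa|t}$ in the same way, using $\hat v_{k|t}$ and the samples of $\mathcal X^o_{k+1|t-1}$.

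> **Algorithm 1** (Lu & Cannon 2023a, with the optimization left unspecified)
>
> **At** $t=0$: choose a plan $\pi_0^o$, assumed to exist, and apply $u_0=Kx_0+v^o_{0|0}$.
>
> **At times** $t=1,2,\dots$:
>
> (a). Measure $x_t$ and update $\Theta_t$.
>
> (b). Draw $s_{0|t},\dots,s_{N+N_u-1|t}$ and form $\hat\pi_t$.
>
> (c). Choose a candidate plan $\pi_t$.
>
> (d). Draw the samples. Set $\pi_t^o=\pi_t$ if $\beta^s_{\kappa|t}\ge\hat\beta^s_{\kappa|t}$ for all $\kappa$ in (8), and $\pi_t^o=\hat\pi_t$ otherwise.
>
> (e). Apply $u_t=Kx_t+v^o_{0|t}$.

Lu and Cannon obtain the candidate from a semidefinite program. We allow any measurable rule based on the information available in step (c). The two sets of samples are those prescribed in step (e) of their algorithm.

Every disturbance, noise vector and sample is a fresh draw: it has its stated law conditionally on everything generated before it. We write $\mathcal F_t$ for the history up to the choice of $u_t$, which does not include $w_t$.

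### 3.3 Closed loop excitation

**Lemma 3.** *Under Assumptions 1 and 3, for each $\delta>0$ there is $\alpha\in(0,1]$ with the following property. Each draw $d_t$, $s_{k|t}$ or tube sample falls within $\delta$ of any prescribed point of its support with conditional probability at least $\alpha$.*

**Proof.** Cover $\mathcal D$ by finitely many open balls of radius $\delta/2$ centred in $\mathcal D$. Each has positive probability, and every ball of radius $\delta$ centred in $\mathcal D$ contains one of them. The same argument applies to $\mathcal S_0$.

For a point $y$ of a polytope $Q\subseteq\mathcal X$, put $\lambda=\delta/(\delta+\operatorname{diam}\mathcal X)$. The set $y+\lambda(Q-y)$ lies in $Q$ and within $\delta$ of $y$. Its probability is $\lambda^{\dim Q}\ge\lambda^{n_x}$. ∎

**Theorem 4.** *Let Assumptions 1–3 and either (W1) or (W2) hold, and let $N_{pe}=N+N_u-1$. There are $c,\rho>0$ such that, under Algorithm 1 and for all $t\ge N_{pe}$,*
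$$\mathbb P(\epsilon_t\ge c\mid\mathcal F_{t-N_{pe}})\ge\rho\quad\text{almost surely}. \tag{9}$$
*In particular, with $\epsilon_\Phi=c\rho>0$, we have $\mathbb E(\epsilon_t\mid\mathcal F_{t-N_{pe}})\ge\epsilon_\Phi$ almost surely, and $\mathbb E(\epsilon_t)\ge\epsilon_\Phi$.*

**Proof.** Let $t_0=t-N_{pe}$ and fix the history $\mathcal F_{t_0}$. The coefficient $\epsilon_t$ is computed over the times $J=\mathbb N_{[t_0+N,t]}$. By (8), this window is checked at every time $\tau\in\mathbb N_{[t_0+1,t]}$, with $\kappa=t_0+N-\tau$.

Given a scenario indexed by $j\in\mathbb N_{[t_0,t]}$, define the trajectory of a plan $\pi$ made at time $\tau\in\mathbb N_{[t_0,t]}$ by
$$q_j=\begin{cases}v_{j-\tau|\tau},&j<\tau+N,\\ \bar s_j,&j\ge\tau+N,\end{cases}\qquad y_j=\begin{cases}x_j,&j\le\tau,\\ A_*y_{j-1}+B_*q_{j-1}+\bar d_{j-1},&j>\tau.\end{cases}$$
By (6) and (7), it stays in the tube of the plan:
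$$y_j(\pi)\in\mathcal X_{j-\tau|\tau}. \tag{10}$$
Let $R(\pi)=g(\{(y_j,q_j)\}_{j\in J})$.

The trajectory of $\pi^o_{t_0}$ has $q_j=\bar s_j$ throughout $J$. Choose the scenario arbitrarily before $J$, and on $J$ by Lemma 1 or 2, starting from $y_{t_0+N}\in\mathcal X$. Keep this scenario fixed. Since the trajectory of $\pi_t^o$ consists of the actual data,
$$R(\pi^o_{t_0})\ge\gamma,\qquad R(\pi^o_t)=\sqrt{\epsilon_t}. \tag{11}$$

For $\delta>0$, let $E$ be the event that, for all $\tau\in\mathbb N_{[t_0+1,t]}$ and $j\in J$, each of the following draws falls within $\delta$ of its target.

| Draw | Target |
|---|---|
| $d_{\tau-1}$ | $\bar d_{\tau-1}$ |
| $s_{j-\tau\mid\tau}$, if $j\ge\tau$ | $\bar s_j$ |
| each time-$\tau$ sample of $\mathcal X_{j-\tau\mid\tau}$ | $y_j(\pi_\tau)$ |
| each time-$\tau$ sample of $\mathcal X^o_{j-\tau+1\mid\tau-1}$ | $y_j(\pi^o_{\tau-1})$ |

Each target is determined before its draw is made. It lies in the support of that draw, by the definition of a scenario or by (10). Successive conditioning and Lemma 3 therefore give
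$$\mathbb P(E\mid\mathcal F_{t_0})\ge\rho:=\alpha^{N_{pe}(1+N_u+2N_sN_u)}.$$

Let $C=(2+\|B_*\|)\max_{0\le k\le N_{pe}}\|A_*^k\|\ge2$. We claim that on $E$, whichever way the check at time $\tau$ goes,
$$R(\pi^o_\tau)\ge R(\pi^o_{\tau-1})-CL\delta. \tag{12}$$

*The candidate is accepted.* Every list used to compute $\beta^s_{\kappa|\tau}$ is within $\delta$, entry by entry, of the trajectory of $\pi_\tau$ on $J$. The same holds for $\hat\beta^s_{\kappa|\tau}$ and $\pi^o_{\tau-1}$. Hence, by (3),
$$R(\pi_\tau)+L\delta\ \ge\ \sqrt{\beta^s_{\kappa|\tau}}\ \ge\ \sqrt{\hat\beta^s_{\kappa|\tau}}\ \ge\ R(\pi^o_{\tau-1})-L\delta.$$

*The candidate is rejected.* The trajectories of $\hat\pi_\tau$ and $\pi^o_{\tau-1}$ agree up to time $\tau-1$. They then obey the same linear recursion with at most two changes: $d_{\tau-1}$ replaces $\bar d_{\tau-1}$, and $s_{N-1|\tau}$ replaces $\bar s_{\tau+N-1}$ if $\tau+N-1\le t$. Each change has norm at most $\delta$ and propagates for at most $N_{pe}$ steps. The trajectories therefore differ by at most $C\delta$, and (3) gives (12).

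Take $\delta=\gamma/(2CLN_{pe})$. Summing (12) and using (11) gives $\epsilon_t\ge c:=\gamma^2/4$ on $E$. Neither $c$ nor $\rho$ depends on $t$ or on the history, which proves (9). The expectation bounds follow because $\epsilon_t\ge0$. ∎

**Remark 5.** Theorem 9 of Lu & Cannon (2023a) asserts the expectation bound "with non-zero probability" over the same range of $t$. Here it holds with probability one. By (2), it also gives their PE condition $\sum_{k\in J}\mathbb E(\Phi_k^\top\Phi_k)\succeq\epsilon_\Phi\mathcal I$. Their numerical example has $(n_x,n_u,N_u)=(2,1,3)$ and satisfies (W1). Our constants are conservative, and we do not claim the particular value of $\epsilon_\Phi$ computed in their proof.

### 3.4 Parameter convergence

The conditional bound (9) yields almost sure identification, by a boundary argument of the kind used by Bai et al. (1998) and Lu et al. (2021). We treat the exact update
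$$\Theta_{t+1}=\Theta_t\cap\{\theta:x_{t+1}-A(\theta)x_t-B(\theta)u_t\in F\mathcal W\}. \tag{13}$$

**Corollary 6.** *In the setting of Theorem 4, suppose that $\mathcal W$ is compact and that its boundary lies in the support of $w_t$. Then, under (13), $\Theta_t\to\{\theta^*\}$ almost surely.*

**Proof.** We use the conditional Borel–Cantelli lemma (Williams 1991, Sec. 12.15). It states that if events $E_n$ are adapted to a filtration $\mathcal G_n$ and $\sum_n\mathbb P(E_n\mid\mathcal G_{n-1})=\infty$ almost surely, then almost surely infinitely many $E_n$ occur. Applied to (9) at multiples of $N_{pe}$, it shows that $\epsilon_t\ge c$ infinitely often.

Fix $\theta\ne\theta^*$, and put $f_k=\Phi_k(\theta^*-\theta)$ and $a=\|\theta^*-\theta\|\sqrt{c/N_u}$. Then $\|f_k\|\ge a$ infinitely often. Let $d_k^0$ be a vertex of $F\mathcal W$ maximizing $f_k^\top d$. It is the image of a vertex of $\mathcal W$, so it lies in $\mathcal D$. By Lemma 3 and conditional Borel–Cantelli again, almost surely some $k$ has both $\|f_k\|\ge a$ and $\|d_k-d_k^0\|\le a/3$.

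Let $M$ bound $\|\Phi\|$ on $\mathcal X\times\mathcal U$, and suppose $M\|\theta'-\theta\|<a/3$. The residual $d_k+\Phi_k(\theta^*-\theta')$ is within $2a/3$ of $d_k^0+f_k$, whose distance from $F\mathcal W$ is $\|f_k\|\ge a$. Hence $\theta'\notin\Theta_{k+1}$.

Thus a fixed open ball around $\theta$ is excluded almost surely. Countably many such balls cover $\mathbb R^p\setminus\{\theta^*\}$, so the nested compact sets $\Theta_t$ shrink to $\{\theta^*\}$. ∎

## 4 A counterexample for short windows

If $g\equiv0$, then $\epsilon_t=0$ under every control law, so the last condition in (W2) is necessary. This occurs whenever all entries of $A$ and $B$ are unknown and $N_u<n_x+n_u$. Indeed, the matrix in (2) then has size $p=n_x(n_x+n_u)$ and rank at most $n_xN_u<p$. Hence (W1) cannot be weakened as a condition on $n_x$, $n_u$ and $N_u$ alone.

One might hope to retain the condition $N_u>n_x$ by bounding the expected matrix instead of its smallest eigenvalue. The following example rules this out, even for the original semidefinite program. Take
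$$x_{t+1}=[\,x_t\ \ u_t^\top]\,\theta^*,\qquad n_x=1,\quad n_u=2,\quad \Theta_0=[0.05,0.1]^3,\quad x_0=0,$$
$$F=0,\quad K=0,\quad N=N_u=2,\quad \mathcal X=\mathcal X_T=[-100,100],\quad \mathcal U=\mathcal S=[-1,1]^2.$$
Let $w_t$ be uniform on $\mathcal W=[-1,1]$, and let $s$ be uniform on the four points $(\pm1,0)$, $(0,\pm1)$. Since $|A(\theta)|\le0.1$ and $B(\theta)\ne0$ on $\Theta_0$, all the hypotheses of the original theorem hold.

The original algorithm minimizes a nominal cost which, when $x_t=0$, is zero if $v_{0|t}=v_{1|t}=0$ and positive otherwise. For $t\ge1$ it also imposes linearized PE constraints (Lu & Cannon 2023a, (23)–(25)), which here take the following form.

Let $\hat z_k=(\hat x_k,\hat u_k)$, $k=0,1,2$, be the trajectory from $x_t$ of a nominal model in $\Theta_0$ under the inputs $\hat v_{0|t},s_{1|t},s_{2|t}$. Define
$$\Lambda_k(z)=\hat z_k\hat z_k^\top+\hat z_k(z-\hat z_k)^\top+(z-\hat z_k)\hat z_k^\top.$$
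With $q_k$ as in Section 3.2, there must be symmetric matrices $M_0,M_1,M_2$ such that $M_k\preceq\Lambda_k(x,q_k)$ at each vertex $x$ of $\mathcal X_{k|t}$, and
$$M_\kappa+M_{\kappa+1}\succeq\hat\beta'_\kappa\mathcal I,\qquad\kappa=-1,0,1, \tag{14}$$
where $M_{-1}=\Phi_{t-1}^\top\Phi_{t-1}$. The threshold $\hat\beta'_\kappa$ is the largest value attainable in its inequality when $q_k=\hat u_k$ and, for $k=1,2$, the vertices are those of $\mathcal X^o_{k+1|t-1}=\mathcal X_T$.

**Proposition 7.** *In this example the original algorithm gives $\Phi_t=0$ and $\Theta_t=\Theta_0$ for all $t$.*

**Proof.** We show by induction that $x_t=0$ and that the adopted inputs are zero. This holds at $t=0$. If it holds at $t-1$, then $x_t=0$, $\hat z_0=0$, $\hat z_1=(0,s_{1|t})$ and $\hat z_2=(\xi,s_{2|t})$ with $|\xi|\le0.1$.

Let $e=(1,0,0)$ and $S(y)=ey^\top+ye^\top$. The smallest eigenvalue of $S(y)$ is $[y]_1-\|y\|$, and
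$$\Lambda_k(x,\hat u_k)=\hat z_k\hat z_k^\top+S\big((x-\hat x_k)\hat z_k\big).$$
Since $M_{-1}=0$ and $\Lambda_0=0$, we get $\hat\beta'_{-1}=0$ and $\hat\beta'_0\le1-100=-99$.

Next let $y=x\hat z_1+(x'-\xi)\hat z_2$ with $x,x'\in\{\pm100\}$. Choose $x'$ with $x'\xi\le0$, and then choose $x$ so that the two summands have nonnegative inner product. Then $[y]_1\le0$ and $\|y\|\ge100\sqrt2$, so $\hat\beta'_1\le2.01-100\sqrt2<-139$.

The plan with zero inputs and $\mathcal X_{1|t}=\{0\}$ admits $M_0=0$, $M_1=-\mathcal I$ and $M_2=-111\,\mathcal I$. This is because $\Lambda_1(0)=-\hat z_1\hat z_1^\top$ and $100.1\,(0.1+\sqrt{1.01})<111$. The plan satisfies (14) at zero cost, so every optimal plan has zero inputs. The sampled check passes because $g\equiv0$, which completes the induction. The data are all zero, so they exclude no parameter. ∎

## 5 Conclusions

For windows satisfying (W1) or (W2), the sampled check and its fallback suffice for closed loop excitation, however the candidate plans are chosen. The terminal law has an exciting scenario, and with uniformly positive probability all draws stay close to their targets under that scenario. On this event, neither accepting nor rejecting a candidate loses much excitation. This proves the theorem of Lu and Cannon with a window condition, and without any such condition the theorem is false.
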